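# Anticomonotonic Convexity of Constant-Linear Preferences: Sharp Bounds on the Gap to Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anticomonotonic (AC) convexity requires a preference for mixing only between acts that vary in opposite directions. It is known to be strictly weaker than convexity. This paper determines how much weaker it is, for preferences with a monotonic and constant-linear certainty equivalent. The gap is measured by the worst factor by which pooling losses can raise their total premium. (a) For $n$ states, the factor is $(\frac12+o(1))\ln^2 n$, also within Choquet expected utility. (b) For $k$ losses, it is exactly $k$, also within Choquet expected utility, and also under law invariance with independent losses. (c) For $k$ identically distributed losses under law invariance, we obtain the exact factor, which is $\ln k+2\sqrt{\ln k}+O(1)$. (d) Under law invariance and comonotonic convexity, we obtain the factor for $k$ losses to within 1.

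**Keywords:** Anticomonotonicity, convexity, Choquet expected utility, diversification, risk measures

**JEL Classification:** D81, C60, G22

## 1 Introduction

Convexity of preference expresses ambiguity aversion in the models of Schmeidler (1989) and Gilboa and Schmeidler (1989). For risk measures, it expresses that pooling is never penalized (Artzner et al., 1999). The condition is most convincing for anticomonotonic (AC) acts, which hedge each other. One would therefore like to know how much of it follows from the AC cases alone.

Principi, Wakker, and Wang (2025), henceforth PWW, showed that under standard side conditions the AC cases suffice for additivity, for independence, and for convexity within expected utility. For convexity beyond expected utility they do not. Aouani, Chateauneuf, and Ventura (2021) had characterized AC convexity of Choquet integrals by pseudo-convexity of the weighting function, and Ghossoub, Ren, and Wang (2024) treated distortion risk measures. PWW introduced an AC convex model that need not be convex, the double-cautious model. From an example of it, they suggested that full convexity adds little caution. He, Liu, and Wang (2026) showed that, for law-invariant upper semicontinuous preferences, AC convexity implies weak but not strong risk aversion. None of these papers bounds the size of the violations of convexity that remain possible.

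We provide such bounds, together with examples showing that they are sharp or nearly so. Throughout, certainty equivalents are monotonic and constant-linear. The *premium* of a loss is the equivalent sure payment. We ask by what factor the premium of a sum of losses can exceed the sum of their premiums. Taken over all sums, this is also the factor by which premiums must be allowed to rise to obtain a more cautious convex preference (Proposition 2). The table gives the worst cases under AC convexity.

| Further assumptions | Worst factor | Result |
|---|---|---|
| $n$ states, with or without Choquet expected utility | $(\frac12+o(1))\ln^2n$ | Theorem 4 |
| $k$ losses, with or without Choquet expected utility | $k$ | Theorem 5 |
| Law invariance, $k$ independent losses | $k$ | Theorem 6 |
| Law invariance, $k$ identically distributed losses | $\ln k+2\sqrt{\ln k}+O(1)$ | Theorem 6 |
| Law invariance, comonotonic convexity, $k$ losses | $\ln k+\ln\ln k+O(1)$ | Theorem 7 |
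| Double-cautious model, $k$ losses | $2-1/k$ | Proposition 8 |

By this measure, PWW's suggestion is right for their model but does not extend to AC convexity in general. There is even a law-invariant AC convex preference that is not within any finite factor of a convex one.

Related phenomena are known in other fields. Subadditive set functions on $n$ points are within a factor of order $\ln n$ of maxima of additive ones (Lovász, 1975; Bhawalkar and Roughgarden, 2011). Kalton (1984) used submeasures to construct highly nonconvex function lattices. In weak $L^1$, the triangle inequality for $k$ terms fails by a factor of order $\ln k$ (Stein and Weiss, 1969). We indicate below where ideas from these literatures are used.

## 2 Basic definitions and the gap to convexity

*Acts* are bounded measurable real functions on a state space $(\Omega,\mathcal F)$, with outcomes in utility units. If $\Omega$ is finite, all its subsets are events. Acts $X,Y$ are *AC* if
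$$(X(\omega)-X(\omega'))(Y(\omega)-Y(\omega'))\le0\quad\text{for all }\omega,\omega',$$
and *comonotonic* if $X,-Y$ are AC. A preference is *convex* if $X\sim Y$ implies $\alpha X+(1-\alpha)Y\succcurlyeq X$ for $0<\alpha<1$. It is *AC convex* if this holds for AC pairs.

We assume that $\succcurlyeq$ is represented by a monotonic functional $I$ that is *constant-linear*: $I(\alpha X+c)=\alpha I(X)+c$ for $\alpha\ge0$ and $c\in\mathbb R$. These are the invariant biseparable preferences of Ghirardato, Maccheroni, and Marinacci (2004). We work with the *premium* $\rho(X)=-I(-X)$. A *loss* is a nonnegative act, read as an amount to be paid.

**Definition 1.** A monotonic constant-linear $\rho$ is *AC coherent* if $\rho(X+Y)\le\rho(X)+\rho(Y)$ for all AC acts $X,Y$. It is *coherent* if the inequality holds for all acts.

AC coherence is equivalent to AC convexity. It clearly implies it. For the converse, mix the acts $\rho(X)-X$ and $\rho(Y)-Y$, both indifferent to $0$. Likewise, coherence is equivalent to convexity, and so to maxmin expected utility.

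Under *Choquet expected utility* (CEU) with weighting function $W$, the premium is the Choquet integral with respect to $\nu(E)=1-W(E^c)$. For a loss, $\rho(X)=\int_0^\infty\nu(X>t)\,dt$. Following PWW, $W$ is *e-cautious* if $W(E)>0$ implies $W(E^c)=0$. It is *double-cautious* if, in addition, $W(E)\le\frac12$ for all $E\ne\Omega$.

For $k\ge2$, let $\kappa_k(\rho)$ be the infimum of the numbers $C\ge1$ such that
$$\rho(X_1+\dots+X_k)\le C\,\big(\rho(X_1)+\dots+\rho(X_k)\big)\quad\text{for all losses }X_1,\dots,X_k.$$
The *gap* of $\rho$ is $\kappa(\rho)=\sup_k\kappa_k(\rho)$. It measures the extra caution that convexity requires.

**Proposition 2.** *For AC coherent $\rho$ and $1\le C<\infty$, the following statements are equivalent.*

*(i) $\kappa(\rho)\le C$.*

*(ii) Some coherent $\tilde\rho$ satisfies $\rho\le\tilde\rho$ on all acts and $\tilde\rho\le C\rho$ on all losses.*

Appendix B contains the proofs.

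## 3 The intuition: maxima instead of sums

Constant-linearity implies PWW's uncertainty reduction, but it gives no bound on $\kappa_2$. A quantile can assign premium $0$ to two losses and a positive premium to their sum. AC convexity excludes this because losses that never occur together are AC.

**Lemma 3.** *If $\rho$ is AC coherent, then $\rho(\max_iX_i)\le\sum_i\rho(X_i)$ for all losses $X_1,\dots,X_k$.*

We can thus bound the premium of a sum by dominating it with a maximum of multiples $\lambda_iX_i$, at cost $\sum_i\lambda_i\rho(X_i)$. This is a covering problem in which every state must be covered by one loss on its own. Our upper bounds come from cheap covers.

The lower bounds rest on a converse. Two AC acts cannot exceed their values at a fixed reference state simultaneously. The same holds for their upper medians. A premium that charges only for the excess over such a reference level is therefore AC coherent as soon as the charge respects Lemma 3. This turns hard covering problems into AC convex preferences.

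## 4 Ambiguity: the gap for $n$ states

**Theorem 4.** *Every AC coherent $\rho$ on $n\ge3$ states satisfies*
$$\kappa(\rho)\le\frac{\ln n}{\ln n-1}\cdot\frac{\ln^2(n\ln n)+1}{2}+e=\Big(\frac12+o(1)\Big)\ln^2n .$$
*Conversely, there are AC coherent CEU premiums $\rho_n$ on $n$ states, with e-cautious weighting functions, such that $\kappa(\rho_n)\ge(\frac12-o(1))\ln^2n$.*

The example explains the constant. There are $n$ possible unit losses, each with premium at most $1/n$, and a state specifies which of them occur. An event is weighted by the least number of losses needed to cover it, divided by $n$. If states are chosen at random, as in Alon's (1990) hypergraph construction, then covering those with $d$ losses takes about $(n/d)\ln d$ of the losses. This can be arranged for almost all magnitudes of $d$ at once. The Choquet integral adds these layers, giving $\int_1^n(\ln t)/t\,dt=\frac12\ln^2n$.

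The upper bound adapts randomized rounding for set cover, with the multiple of each loss drawn at random. It shows that leaving CEU does not increase the leading term.

## 5 Ambiguity: the gap for $k$ losses

We now leave the state space free, and allow other ways of combining losses than addition. An *aggregator* is a continuous, nondecreasing, positively homogeneous function $F:\mathbb R_+^k\to\mathbb R_+$. Define
$$F^\circ(r)=\inf_{u\in(0,\infty)^k}F(u)\sum_{i=1}^k\frac{r_i}{u_i}.$$

**Theorem 5.** *For every AC coherent $\rho$, aggregator $F$, and losses $X_1,\dots,X_k$,*
$$\rho\big(F(X_1,\dots,X_k)\big)\le F^\circ\big(\rho(X_1),\dots,\rho(X_k)\big).\tag{1}$$
*For each $r\in(0,\infty)^k$, the supremum of the left side subject to $\rho(X_i)=r_i$ equals $F^\circ(r)$, already over AC coherent CEU premiums on finite state spaces.*

Eq. 1 uses AC convexity only through Lemma 3. For inequalities of this form, the axiom thus has no further content. If $F$ is the sum, the Cauchy–Schwarz inequality identifies the bound as
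$$\sqrt{\rho(X_1+\dots+X_k)}\le\sqrt{\rho(X_1)}+\dots+\sqrt{\rho(X_k)}.$$
In particular, $\sup_\rho\kappa_k(\rho)=k$. Each of $k$ losses may be equivalent to paying $1$ while their average is equivalent to paying almost $k$.

## 6 Risk: independent or identically distributed losses

In this section and the next, $P$ is an atomless countably additive probability measure. A premium is *law invariant* if it depends only on distributions under $P$. One might expect large gaps to disappear once ambiguity is excluded. They do not, even for independent losses. Identical distributions do help. Let
$$c_k=\inf_{a>0}\Big(a+1-\frac1k\Big)\sum_{j=0}^{k-1}\frac1{a+j}.$$
Then $c_2=2$, $c_3\approx2.87$, and $c_k=\ln k+2\sqrt{\ln k}+O(1)$.

**Theorem 6.** *Every law-invariant AC coherent $\rho$ satisfies*
$$\rho(X_1+\dots+X_k)\le c_k\sum_{i=1}^k\rho(X_i)\tag{2}$$
*for identically distributed losses with any dependence. There is one law-invariant AC coherent $\rho_0$ with the following properties for all $k\ge2$.*

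*(i) The constant $c_k$ in Eq. 2 cannot be lowered for $\rho_0$.*

*(ii) For every aggregator $F$ and $r\in(0,\infty)^k$, the supremum of $\rho_0(F(X_1,\dots,X_k))$ over independent losses with $\rho_0(X_i)=r_i$ equals $F^\circ(r)$.*

*In particular, $\kappa_k(\rho_0)=k$ and $\kappa(\rho_0)=\infty$.*

The construction replaces states by widely separated scales of stakes and probabilities, so that a cover must deal with each scale separately. It relies on very large and very rare losses. The counting argument for Eq. 2 is a discrete relative of the dual bound of Embrechts and Puccetti (2006). Its optimality reduces to a packing property of integer partitions.

## 7 Risk: anticomonotonic and comonotonic convexity combined

We finally impose convexity at both extremes of dependence. *Comonotonic convexity* amounts to subadditivity of $\rho$ on comonotonic pairs. CEU satisfies it, so it does not improve Theorems 4 and 5. Under law invariance it makes a large difference. Let
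$$b_k=\inf_{y>0}\,(1+y)\ln(1+k/y)=\ln k+\ln\ln k+O(1).$$

**Theorem 7.** *The supremum of $\kappa_k(\rho)$ over the law-invariant AC coherent premiums that satisfy comonotonic convexity lies in $[b_k,b_k+1]$.*

The number $b_k$ is the sharp constant for merging $p$-values by their harmonic mean (Vovk and Wang, 2020). Our lower bound transfers that weak $L^1$ example to preferences. The upper bound shows that no preference in the class is much worse.

## 8 Conclusion

For monotonic constant-linear preferences, AC convexity limits violations of convexity, but not uniformly in the number of states and losses. Neither CEU nor law invariance alone restores a uniform bound. The two together do, as does double cautiousness (Appendix A). How much AC tests reveal about convexity therefore depends strongly on the model maintained.

## Appendix A: Models with smaller gaps

**Proposition 8.** *Let $\rho$ be AC coherent.*

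*(i) In the double-cautious CEU model, $\kappa_k(\rho)\le2-1/k$, and equality occurs.*

*(ii) For law-invariant CEU on an atomless probability space, $\kappa(\rho)\le2$, and equality occurs.*

*(iii) Over permutation-invariant premiums on $n$ states, the supremum of $\kappa(\rho)$ lies between $(1-o(1))\ln n$ and $8(1+\ln n)$.*

The examples in Theorem 4 are e-cautious. Hence it is the ceiling of $\frac12$ on weights that keeps the double-cautious model near convexity. The upper bound in (ii) is an application of Stechkin's classical lemma on concave majorants. By (iii), symmetry of the states removes one of the two logarithms in Theorem 4.

## Appendix B: Proofs

Results are proved in the order stated, and lemmas appear where they are first needed. We write $\mathbb N=\{1,2,\dots\}$ and $S=\sum_iX_i$.

**Proof of Proposition 2.** Under (ii), $\rho(S)\le\tilde\rho(S)\le\sum_i\tilde\rho(X_i)\le C\sum_i\rho(X_i)$. Under (i), define
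$$\tilde\rho(X)=\inf\Big\{c+C\sum_i\rho(X_i):X\le c+\sum_iX_i\Big\},$$
over real $c$ and finite families of losses. By (i), $\tilde\rho\ge\rho$. From the definition, $\tilde\rho$ is monotonic, constant-linear, subadditive, and at most $C\rho$ on losses. $\square$

**Proof of Lemma 3.** For losses $X,Y$, put $A=\{X\ge Y\}$. The losses $X1_A$ and $Y1_{A^c}$ are AC and sum to $\max(X,Y)$. Apply monotonicity and induction. $\square$

**Lemma 9.** *Let $\Omega$ be finite, and let $\nu:\mathcal F\to[0,1]$ be monotonic and subadditive, with $\nu(\emptyset)=0$ and $\nu(\{\omega_0\})=1$ for some $\omega_0$. Then the associated CEU premium is AC coherent and $W$ is e-cautious.*

*Proof.* After subtracting constants, consider AC acts $X,Y$ that vanish at $\omega_0$. For acts vanishing there, $\rho(X)=\int_0^\infty\nu(X>t)\,dt$. In no state are both $X$ and $Y$ positive. Hence $\{X+Y>t\}\subset\{X>t\}\cup\{Y>t\}$ for $t\ge0$, and subadditivity of $\nu$ applies. If $W(E)>0$, then $\omega_0\in E$, so $W(E^c)=0$. $\square$

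**Proof of Theorem 4.** This proof uses Lemmas 3 and 9.

*Step 1 [The covering problem].* Take losses $X_i$ and numbers $r_i>\rho(X_i)$. By homogeneity, assume $\sum_ir_i=1$. It suffices to bound $\rho(S)$ by the stated constant. We disregard states with $S(\omega)=0$. For the others, put
$$q_i(\omega)=\frac{r_iS(\omega)}{X_i(\omega)}\in(0,\infty],\qquad q(\omega)=\min_iq_i(\omega).$$
Then $\sum_ir_i/q_i(\omega)=1$. Say that $T\in\mathbb R_+^k$ *covers* $\omega$ if $T_i\ge q_i(\omega)$ for some $i$. If $T$ covers all states, then $S\le\max_iT_iX_i/r_i$, and Lemma 3 gives $\rho(S)\le\sum_iT_i$. An uncovered state can be covered by adding $q(\omega)$ to one coordinate. Thus, for every $T$,
$$\rho(S)\le\sum_iT_i+\sum_{\omega\text{ uncovered}}q(\omega).\tag{3}$$

*Step 2 [A random cover].* Put $M=\ln n$ and $\beta=M/(M-1)$. Define the nonincreasing left-continuous function
$$\psi(t)=\begin{cases}\beta n/e,&0<t<e/n,\\ \beta\ln(nt)/t,&e/n\le t\le M,\\0,&M<t\le\infty.\end{cases}$$
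Draw independent $T_i\ge0$ with $\Pr(T_i\ge t)=1-e^{-r_i\psi(t)}$ for $t>0$. Then
$$\mathbb E\sum_iT_i\le\int_0^\infty\psi(t)\,dt=\frac\beta2\big(\ln^2(nM)+1\big).$$
Consider a state with $q\ge e/n$. The indices with $q_i>M$ contribute at most $1/M$ to $\sum_ir_i/q_i$. Therefore
$$\sum_ir_i\psi(q_i)\ge\beta\ln(nq)\,(1-1/M)=\ln(nq).$$
The state is thus uncovered with probability at most $1/(nq)$, and its expected contribution to Eq. 3 is at most $1/n$. Every other state contributes at most $e/n$. Taking expectations in Eq. 3 proves the upper bound.

*Step 3 [Families that are hard to cover].* Fix $0<\varepsilon<\frac12$ and let $n$ be large. For a family $E$ of subsets of $\{1,\dots,n\}$, let $\tau(E)$ be the least size of a set meeting all its members, or $\infty$ if there is none. Let $D$ consist of the integers $\lceil(1+\varepsilon)^j\rceil$, $j\in\mathbb N$, that lie in $[n^\varepsilon,2n^{1-\varepsilon}]$.

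For $d\in D$, draw $m=\lceil n/\ln^2n\rceil$ subsets of size $d$ independently and uniformly. Put $s=\lfloor(1-\varepsilon)(n/d)\ln d\rfloor$. Both $d$ and $s$ are $o(n)$, uniformly over $D$. So one draw misses a given set of size $s$ with probability
$$\prod_{i=0}^{s-1}\Big(1-\frac d{n-i}\Big)\ge\Big(1-\frac d{n-s}\Big)^s\ge d^{-1+\varepsilon/2}.$$
The probability that some set of size $s$ meets all $m$ draws is at most
$$n^s\exp\big(-md^{-1+\varepsilon/2}\big)\le\exp\Big(\frac nd\Big(\ln^2n-\frac{d^{\varepsilon/2}}{\ln^2n}\Big)\Big)<1.$$
Hence there is a family $\Omega_d$ of at most $m$ sets of size $d$ with $\tau(\Omega_d)\ge(1-\varepsilon)(n/d)\ln d$.

*Step 4 [The preference].* Because $|D|=O(\ln n)$, these families have fewer than $n$ members in total. Take them as states, and add copies of the empty set to obtain $n$ states. Lemma 9 applies to $\nu(E)=\min\{1,\tau(E)/n\}$, with such a copy as $\omega_0$.

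For $i\le n$, let $X_i(\omega)=1$ if $i\in\omega$ and $0$ otherwise. Then $\sum_i\rho(X_i)\le1$ and $S(\omega)=|\omega|$. For each $t\in[n^\varepsilon,n^{1-\varepsilon}]$ there is $d\in D$ with $t<d\le(1+2\varepsilon)t$, and $\{S>t\}$ contains $\Omega_d$. Consequently,
$$\kappa(\rho)\ge\rho(S)\ge\frac{1-\varepsilon}{1+2\varepsilon}\int_{n^\varepsilon}^{n^{1-\varepsilon}}\frac{\ln t}t\,dt=\frac{(1-\varepsilon)(1-2\varepsilon)}{2(1+2\varepsilon)}\ln^2n .$$
As $\varepsilon$ is arbitrary, the lower bound follows. $\square$

**Proof of Theorem 5.** This proof uses Lemmas 3 and 9.

For $u\in(0,\infty)^k$, monotonicity and homogeneity give $F(x)\le F(u)\max_ix_i/u_i$. Lemma 3 yields Eq. 1.

For sharpness, replace $F$ by $x\mapsto F(r_1x_1,\dots,r_kx_k)$. This reduces the claim to $r=\mathbf 1=(1,\dots,1)$. Put $f=F^\circ(\mathbf 1)$, which we may assume positive.

Let $\Omega=\{0,\dots,L\}^k$ with $L\in\mathbb N$, and let $X_i(\omega)=\omega_i$. Call $u\in\mathbb N^k$ *admissible* for $E$ if every $\omega\in E$ has $\omega_i>u_i$ for some $i$. Define
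$$\nu(E)=\min\Big\{1,\ \inf_{u\text{ admissible for }E}\sum_i\frac1{u_i}\Big\},$$
with $\inf\emptyset=\infty$. The coordinatewise minimum of vectors admissible for $E$ and $E'$ is admissible for $E\cup E'$. Hence $\nu$ is subadditive, and Lemma 9 applies with $\omega_0=0$. We have $\nu(X_i>t)=1$ for $t<1$ and $\nu(X_i>t)\le1/\lfloor t\rfloor$ for $t\ge1$. Thus $1\le\rho(X_i)\le2+\ln L$.

If $u$ is admissible for $\{F>t\}$, then the state $w$ with $w_i=\min(u_i,L)$ satisfies $F(w)\le t$. Therefore
$$f\le F(w)\sum_i\frac1{w_i}\le t\Big(\sum_i\frac1{u_i}+\frac kL\Big).$$
It follows that
$$\rho\big(F(X_1,\dots,X_k)\big)\ge\int_f^{fL}\Big(\frac ft-\frac kL\Big)dt\ge f(\ln L-k).$$
Replace $X_i$ by $X_i/\rho(X_i)\ge X_i/(2+\ln L)$ and let $L\to\infty$. $\square$

**Lemma 10.** *Let $\rho$ be law invariant and AC coherent. If losses $Y,Y_1,\dots,Y_m$ satisfy $P(Y>t)\le\sum_jP(Y_j>t)$ for all $t>0$, then $\rho(Y)\le\sum_j\rho(Y_j)$.*

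*Proof.* Taking left limits gives the hypothesis for the events $\{Y\ge t\}$ and $\{Y_j\ge t\}$ as well. Because $\rho$ is sup-norm continuous, we may round $Y$ down and assume that it has finitely many values.

We build disjoint events $A_j$ by treating the positive values $y$ in decreasing order, maintaining $P(A_j\cap\{Y\ge y\})\le P(Y_j\ge y)$. When $y$ is reached, the numbers $P(Y_j\ge y)-P(A_j\cap\{Y>y\})$ are nonnegative and sum to at least $P(Y=y)$. By atomlessness, $\{Y=y\}$ can be divided among the $A_j$ as required.

Now $Y=\max_jY1_{A_j}$, and $Y_j$ stochastically dominates $Y1_{A_j}$. Law invariance and monotonicity give $\rho(Y1_{A_j})\le\rho(Y_j)$. Apply Lemma 3. $\square$

Let $\mathrm{ES}(X)$ be the average of the quantiles of $X$ over levels in $(\frac12,1)$. This expected shortfall is coherent, and $\mathbb EX\le\mathrm{ES}(X)\le2\mathbb EX$ for losses.

**Lemma 11.** *Let $N$ map losses to $\mathbb R_+$ and be law invariant, monotonic, and positively homogeneous, with $N(\max(X,Y))\le N(X)+N(Y)$. Then*
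$$\rho_N(X)=\inf_{c\ge\mathrm{ES}(X)}\big\{c+N((X-c)^+)\big\}$$
*is law invariant and AC coherent. For losses, $\mathbb EX\le\rho_N(X)\le2\mathbb EX+N(X)$. If $N$ is subadditive on comonotonic pairs, so is $\rho_N$.*

*Proof.* Only the two subadditivity claims need an argument. Take $c\ge\mathrm{ES}(X)$ and $c'\ge\mathrm{ES}(Y)$. Then $c+c'\ge\mathrm{ES}(X+Y)$ and
$$(X+Y-c-c')^+\le(X-c)^++(Y-c')^+.$$
If $X,Y$ are comonotonic, so are the terms on the right, which proves the last claim.

If $X,Y$ are AC, we show that these terms are never both positive, so that their sum is their maximum. Suppose $X(\omega)>c$ and $Y(\omega)>c'$. By AC, $\Omega=\{X\ge X(\omega)\}\cup\{Y\ge Y(\omega)\}$. One of these events, say the first, has probability at least $\frac12$. Then $\mathrm{ES}(X)\ge X(\omega)>c$, a contradiction. $\square$

The next lemma is a fractional form of the perfect packing theorem of Coffman et al. (2000); see also Wang and Wang (2011). We include a proof.

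**Lemma 12.** *Let $\pi_0\ge\dots\ge\pi_{k-1}$ be a probability distribution on $\{0,\dots,k-1\}$ with mean $1-1/k$. Suppose that real numbers $u_0,\dots,u_{k-1}$ satisfy*
$$u_{j_1}+\dots+u_{j_k}\le1\quad\text{whenever }j_1+\dots+j_k=k-1.\tag{4}$$
*Then $\sum_j\pi_ju_j\le1/k$.*

*Proof.* Describe an integer partition of $m$ by the vector whose $j$th entry, $j\ge1$, counts the parts equal to $j$. Let $K_m$ be the convex cone generated by these vectors. Let $z_r$ have ones in positions $1,\dots,r$ and zeros elsewhere, with $z_r=0$ for $r\le0$. We show $z_r\in K_m$ for $1\le r\le m$ by induction on $m+r$.

If $m<2r$, take the partitions $j+(m-j)$ for $m-r\le j\le r$, omitting zero parts. Half the sum of their vectors is $z_r-z_{m-r-1}$, and $z_{m-r-1}\in K_m$ by induction. If $m\ge2r$, induction gives random partitions of $r$ and of $m-r$ whose expected vectors are positive multiples of $z_r$. Join them.

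By monotonicity of $\pi$, the vector $(k\pi_1,\dots,k\pi_{k-1})$ is a nonnegative combination of the $z_r$ and so lies in $K_{k-1}$. Because $\sum_jjk\pi_j=k-1$, it is the expected vector of a random partition of $k-1$. Add zeros to obtain $k$ parts. The expected number of zeros is $k\pi_0$. Take expectations in Eq. 4. $\square$

**Proof of Theorem 6.** This proof uses Theorem 5 and Lemmas 10–12.

*Step 1 [Upper bound].* Fix $a>0$ and put $u_j=(a+j)/(ka+k-1)$ for $0\le j<k$. In a state with $S>t>0$, let $j_i$ be the number of $j$ with $X_i>tu_j$. If $\sum_ij_i\le k-1$, then $S\le t\sum_iu_{j_i}\le t$, which is false. Hence $\sum_ij_i\ge k$. Taking expectations and dividing by $k$,
$$P(S>t)\le\sum_{j=0}^{k-1}P(X_1/u_j>t).$$
Lemma 10 gives $\rho(S)\le\rho(X_1)\sum_j1/u_j$. Taking the infimum over $a$ proves Eq. 2.

*Step 2 [Construction of $\rho_0$].* A *task* is a triple $(k,m,\sigma)$ with $k\ge2$, $m\in\mathbb N$, and $\sigma\in\{\mathrm{ind},\mathrm{id}\}$. It has one *level* for each $v\in\{1,\dots,m\}^k$. Number the levels of all tasks as $l=1,2,\dots$, with data $k_l,m_l,v^l$. Recursively define stakes $t_l$ and choose $p_l>0$ such that
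$$t_l=l\Big(1+\sum_{h<l}m_ht_h\Big),\qquad m_lt_lp_l\le2^{-l}\min\big(\{1\}\cup\{p_h^{k_h}:h<l\}\big).\tag{5}$$
In particular, $\sum_lp_l\le1$. Each task has $k$ losses $G_1,\dots,G_k$, its *generators*.

- For $\sigma=\mathrm{ind}$, they are independent. For each level $l$ of the task, $G_i=t_lv_i^l$ with probability $p_l$. Otherwise $G_i=0$.
- For $\sigma=\mathrm{id}$, take $k$ events of probability $p_l/k$ for each level $l$ of the task, all disjoint. On these, $(G_1,\dots,G_k)$ runs through the $k$ cyclic shifts of $t_lv^l$. Elsewhere it is $0$. These generators are identically distributed.

Generator values at level $l$ lie in $[t_l,m_lt_l]$, and these intervals are disjoint. A *cover* of a loss $Y$ is a finite list of generators $G^j$, from any tasks and with repetitions allowed, and coefficients $\mu_j\ge0$ such that
$$P(Y\ge t)\le\sum_jP(\mu_jG^j\ge t)\quad\text{for all }t>0.\tag{6}$$
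Covers exist because $Y$ is bounded. Let $N(Y)$ be the infimum of $\sum_j\mu_j$ over covers. Joining covers of two losses gives a cover of their maximum, so Lemma 11 applies. Put $\rho_0=\rho_N$.

Fix $k$ and $\sigma$, and let $m\to\infty$. The smallest level of task $(k,m,\sigma)$ tends to infinity. Its generators therefore have $\mathbb EG_i\to0$ by Eq. 5. As $N(G_i)\le1$,
$$0<\rho_0(G_i)\le1+o(1).\tag{7}$$

*Step 3 [Separation of levels].* Let $F$ be an aggregator, and put $Y_m=F(G_1,\dots,G_k)$ for task $(k,m,\sigma)$. Take $C>\liminf_m\rho_0(Y_m)$. Along a subsequence, there are $\gamma_m\in[0,C]$ and covers of $(Y_m-\gamma_m)^+$ with $\sum_j\mu_j\le C$.

Fix $v\in\mathbb N^k$ and $0<z<F(v)$. For large $m$, let $l$ be the level of $v$ in the task. Then $l\to\infty$, and eventually $t_lF(v)-\gamma_m\ge zt_l$. Apply Eq. 6 at $t=zt_l$. Its left side is at least $p_l^k$ if $\sigma=\mathrm{ind}$, and at least $p_l$ if $\sigma=\mathrm{id}$.

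Split the right side by the level of the value taken by $G^j$. Levels below $l$ eventually contribute nothing, because there $\mu_jG^j\le Ct_l/l<zt_l$. By Markov's inequality and Eq. 5, levels above $l$ contribute at most
$$\frac C{zt_l}\sum_{h>l}m_ht_hp_h=o(p_l^k).$$
So level $l$ contributes at least $(1-o(1))p_l^k$ or $(1-o(1))p_l$, respectively. Only generators of the present task take values at this level.

*Step 4 [Independent losses].* Let $\lambda_i^m$ be the largest coefficient of $G_i$ in the cover, or $0$ if $G_i$ is absent. Pass to a subsequence with $\lambda^m\to\lambda$, so that $\sum_i\lambda_i\le C$. By Step 3, eventually $\max_i\lambda^m_iv_i\ge z$. Hence
$$\max_i\lambda_iv_i\ge F(v)$$
for all $v\in\mathbb N^k$, and by homogeneity and continuity for all $v\ge0$.

For $u_i=1/(\lambda_i+\varepsilon)$ this gives $F(u)\le1$, so $F^\circ(\mathbf 1)\le C+k\varepsilon$. Thus $\liminf_m\rho_0(Y_m)\ge F^\circ(\mathbf 1)$. By Eqs. 1 and 7, the losses $G_i/\rho_0(G_i)$ prove (ii) for $r=\mathbf 1$. General $r$ follows as in Theorem 5.

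*Step 5 [Identically distributed losses].* Let $F$ be the sum. Level $l$ contributes $p_l/k$ for each pair $(i,j)$ such that $G^j$ belongs to the task and $\mu_jv_i\ge z$. By Step 3, there are eventually at least $k$ such pairs. This remains true if we retain only the $k$ largest coefficients of the task's generators, padded with zeros if needed.

Along a subsequence, these coefficients converge to $\lambda_0\ge\dots\ge\lambda_{k-1}$, with $\sum_j\lambda_j\le C$. As in Step 4, for all $v\ge0$,
$$\text{the $k$th largest of the $k^2$ products }\lambda_jv_i\text{ is at least }\sum_iv_i.\tag{8}$$
A unit vector $v$ gives $\lambda_{k-1}\ge1$. Put $u_j=1/\lambda_j$. If $j_1+\dots+j_k=k-1$, take $v_i=u_{j_i}$. A product $\lambda_jv_i$ exceeds $1$ only if $j<j_i$, so at most $k-1$ products do. Eq. 8 then yields Eq. 4.

For $k=2$, we get $u_0+u_1\le1$ and $C\ge4=2c_2$. For $k\ge3$, let $\pi_j$ be proportional to $(a+j)^{-2}$. Its mean tends to $0$ as $a\to0$, and to $(k-1)/2$ as $a\to\infty$. Choose $a$ so that the mean is $1-1/k$, that is,
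$$\sum_j(a+j)^{-1}=\Big(a+1-\frac1k\Big)\sum_j(a+j)^{-2}.$$
By Cauchy–Schwarz and Lemma 12,
$$C\ge\sum_j\frac1{u_j}\ge\frac{(\sum_j\sqrt{\pi_j})^2}{\sum_j\pi_ju_j}\ge k\,\frac{(\sum_j(a+j)^{-1})^2}{\sum_j(a+j)^{-2}}\ge kc_k.$$
Hence $\liminf_m\rho_0(Y_m)\ge kc_k$. With Eq. 7, this proves (i).

*Step 6 [Size of $c_k$].* Uniformly for $a\le1$, the expression defining $c_k$ is $\ln k+a\ln k+(1-1/k)/a+O(1)$. For $a\ge1$ it is at least $2\ln k-O(1)$, because its terms with $j\ge1$ increase in $a$. Minimizing gives the stated expansion. $\square$

**Proof of Theorem 7.** This proof uses Lemmas 10 and 11.

For $0<\theta<1/k$, let $J_\theta=[\theta,1-(k-1)\theta]$, and let $g(\theta)$ be the average of $1/u$ over $J_\theta$. Substituting $y=k\theta/(1-k\theta)$ shows that $\inf g=b_k$. Write $X^*$ for the nonincreasing rearrangement of $X$ on $(0,1)$.

*Step 1 [Upper bound].* Put $Z=\sum_iX_i^*$ and fix $0<s<1$. Take an event of probability $s$ on which $S\ge S^*(s)$. For each $i$, remove an event of probability $\theta s$ on which $X_i$ takes its largest values. The remainder contains an event of probability $(1-k\theta)s$. Averaging $S$ over it gives the first inequality below, a case of the quantile inequalities of Embrechts, Liu, and Wang (2018):
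$$S^*(s)\le\frac1{1-k\theta}\int_{J_\theta}Z(su)\,du\le\frac1{1-k\theta}\int_{J_\theta}Z\Big(\frac s{\lceil1/u\rceil}\Big)du.$$
Substitute a uniform random variable $U$ for $s$. The right side becomes a finite convex combination of the comonotonic losses $Z(U/j)$, $j\in\mathbb N$. Because $P(Z(U/j)>t)\le jP(Z(U)>t)$, Lemma 10 and comonotonic subadditivity give
$$\rho(Z(U/j))\le j\rho(Z(U))\le j\sum_i\rho(X_i).$$
Using comonotonic subadditivity again, $\kappa_k(\rho)$ is at most the average of $\lceil1/u\rceil$ over $J_\theta$. This average is at most $g(\theta)+1$.

*Step 2 [A known coupling].* There are uniform random variables $U_1,\dots,U_k$ with $\sum_i1/U_i\ge kb_k$ almost surely. We recall the construction of Wang, Peng, and Yang (2013). It uses the following theorem of Wang and Wang (2011): if a distribution on $[\alpha,\beta]$ has a nonincreasing density and mean at least $\alpha+(\beta-\alpha)/k$, then some $k$ random variables with this distribution have a constant sum.

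Put $H(u)=1/u+(k-1)/(1-(k-1)u)$. Let $\theta$ be the infimum of the $u\in(0,1/k)$ with $H(u)\le kg(u)$, or $1/k$ if there are none. It is positive because $H/g\to\infty$ at $0$.

With probability $k\theta$, draw $u$ uniformly from $(0,\theta)$, assign it to a uniformly chosen coordinate, and assign $1-(k-1)u$ to the others. The reciprocals sum to $H(u)>kg(u)\ge kb_k$.

With the remaining probability, if any, make each $U_i$ uniform on $J_\theta$. Then $1/U_i$ has a decreasing density, and $H(\theta)\le kg(\theta)$ is the required condition on its mean. So the reciprocals can be coupled to sum to $kg(\theta)\ge kb_k$. Overall, each $U_i$ is uniform on $(0,1)$.

*Step 3 [Lower bound].* For $0<\delta<1$, define
$$N(Y)=\sup_{t>0}\,t\min\{1,P(Y>t)/\delta\}=\sup_{0<s<1}\min\{1,s/\delta\}\,Y^*(s).\tag{9}$$
The first expression gives subadditivity for maxima, and the second gives it for comonotonic sums. By Lemma 11, $\rho_N$ belongs to the class considered. If $P(B)=\delta$, then $\rho_N(1_B)\ge\inf_{c\ge0}\{c+(1-c)^+\}=1$.

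Realize Step 2 conditionally on $B$ and put $X_i=\min\{1/U_i,kb_k\}1_B$. Then $N(X_i)\le1$, so $\rho_N(X_i)\le1+2\delta kb_k$. Also $S\ge kb_k1_B$ almost surely, so $\rho_N(S)\ge kb_k$. Let $\delta\to0$.

*Step 4 [Size of $b_k$].* For $y\le1$, we have $(1+y)\ln(1+k/y)\ge(1+y)\ln k-\ln y\ge\ln k+\ln\ln k+1$. For $y\ge1$, the expression is at least $\int_1^k\frac{1+y}{x+y}\,dx\ge2\ln\frac{k+1}2$. The choice $y=1/\ln k$ gives the matching upper estimate. $\square$

**Proof of Proposition 8.**

*Step 1 [Upper bound in (i)].* Here $\nu(E)\ge\frac12$ for nonempty $E$, so $\sup X\le2\rho(X)$ for losses. If $X_1$ has the largest premium, then
$$\rho(S)\le\rho(X_1)+\sum_{i>1}\sup X_i\le(2-1/k)\sum_i\rho(X_i).$$

*Step 2 [Upper bounds in (ii) and (iii)].* In (iii), let $P$ be uniform. In both cases, write $\rho(1_E)=h(P(E))$. Lemma 3 gives $h(q)\le\lceil q/p\rceil h(p)$ for probabilities $q$ and $p>0$ of events. Put $\hat h(0)=0$ and, for $q>0$,
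$$\hat h(q)=\min\big\{1,\inf_p(1+q/p)h(p)\big\}.$$
This function is nondecreasing and concave, and $h\le\hat h\le2h$. The Choquet integral $R$ with respect to $\hat h\circ P$ is therefore coherent. In (ii), $\rho\le R\le2\rho$ on losses, so $\kappa(\rho)\le2$.

In (iii), every loss satisfies $\sup X\le n\rho(X)$ and $h(P(X>t))\le\min\{1,\rho(X)/t\}$. Integration gives $R(X)\le2(1+\ln n)\rho(X)$. Further, $X\le\max_j2^{j+1}1_{\{X>2^j\}}$, where finitely many integers $j$ suffice. By Lemma 3,
$$\rho(X)\le\sum_j2^{j+1}h(P(X>2^j))\le4R(X).$$
Thus $\kappa(\rho)\le8(1+\ln n)$.

*Step 3 [Examples].* On $[0,1]$ with Lebesgue measure, put $\nu(E)=1$ if $P(E)\ge\frac12$ and $\nu(E)=\frac12$ for other nonempty events. This model is double-cautious. For (ii), change $\nu$ to $0$ on null events. In both versions, $\nu$ is subadditive and $W$ is superadditive on disjoint events. These two properties constitute pseudo-convexity, which for CEU is equivalent to AC convexity (Aouani et al., 2021; PWW, Proposition 8).

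Take disjoint subsets $D_1,\dots,D_k$ of $B=[0,\frac12]$, each of probability $1/(4k)$, and let $X_i=1_{B\setminus D_i}$. Then $\rho(X_i)=\frac12$ and $\rho(S)=k-\frac12$. This gives equality in (i) and, letting $k\to\infty$, in (ii).

For (iii), let $k=\lfloor n/\ln^2n\rfloor$ and take $\delta=k/n$ in Eq. 9. Restrict $\rho_N$ to a partition into $n$ equally likely cells. Let $X_1,\dots,X_k$ be the cyclic shifts of $(k,k/2,\dots,k/k)$ on $k$ of the cells, and $0$ elsewhere. Then $N(X_i)\le1$ and $\mathbb EX_i\to0$, so $\rho_N(X_i)\le1+o(1)$. However, $\rho_N(S)\ge k\sum_{j\le k}1/j=(1-o(1))k\ln n$. $\square$
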